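# A Short Proof of the Expected Time Bound for Min-Sum Matrix Product

Claude

*Autonomous unpublished manuscript*

**Abstract**

Felzenszwalb and McAuley showed that their algorithm for the min-sum product of $n \times n$ matrices can be implemented to run in $O(n^2 \log n)$ expected time when the entries are independent samples from a uniform distribution on an interval, shifted to start at zero. Their proof combines a tail bound for the largest output entry with a Fibonacci heap. We give a shorter proof for the same algorithm and the same inputs. One elementary estimate bounds both the additions and the priority updates. Only $O(n^2)$ updates are expected, so an ordinary binary heap is enough. For entries uniform on $[0,1]$ we also give a two-pass method that attains the same time bound with no priority queue and a proof of a few lines.

## 1 Introduction

The min-sum product (MSP) of two $n \times n$ matrices $A$ and $B$ is the matrix $C = A \otimes B$ with entries

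$$C_{ik} = \min_j \,(A_{ij} + B_{jk}). \tag{1}$$

This operation underlies shortest path computations and MAP inference in graphical models with cycles [3, 9]. Evaluating (1) directly takes $n^3$ additions.

Felzenszwalb and McAuley [3] gave an algorithm that visits the input entries in increasing order and stops once the output is determined. Their main theorem (Theorem 2 in [3]) says that it can be implemented to run in $O(n^2 \log n)$ expected time on i.i.d. uniform entries. The proof introduces a threshold, bounds the probability that the largest entry of $C$ exceeds it, splits into two events, and chooses the threshold to make both unlikely. It then relies on a Fibonacci heap [4], because it allows every addition to cause a decrease-key operation.

Our main result is a simpler proof of this theorem. We fix a pair of input entries and compare the output entries with the larger of the two. The pair is added only if *some* output entry is at least that large, and it causes a decrease-key only if *its own* output entry is. A single integral bounds both probabilities. There is no threshold to choose and no amortized data structure, and we use no result from [3].

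If we may also change the algorithm, even less is needed. Section 3.2 obtains the $O(n^2 \log n)$ bound from linearity of expectation, without a union bound or a queue.

### 1.1 Related Work

The closest work is [3], which contains the only earlier proof of the theorem that we know. Algorithm 1 and its list implementation come from there, and build on Knuth's generalization of Dijkstra's algorithm [8]. We keep the correctness argument of [3] and its calculation of the probability that one output entry is large. Lemma 1 below also keeps a union bound over output entries. A second algorithm in [3] avoids the heap by repeatedly doubling a threshold, and its analysis adds a doubling argument to the tail bound described above. Our two-pass method starts with one round of that algorithm.

Several ideas have precedents in work on shortest paths with random weights. Noshita [10] and Goldberg and Tarjan [6] showed that Dijkstra's algorithm makes few decrease-key operations on average, which favors binary heaps. Separating the weights under study from all the others is a familiar device; see Lemma 4.2 of Peres, Sotnikov, Sudakov and Zwick [11]. Discarding heavy edges goes back to Frieze and Grimmett [5] and Hassin and Zemel [7]. The integral in Lemma 1 is the standard one for bounding the expected maximum of exponential variables.

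Other algorithms for MSP have also been analyzed on random inputs. Takaoka and Moffat [12] gave one that uses $O(n^2 \log n)$ comparisons and additions on average. McAuley and Caetano [9] obtained $O(n^{2.5})$ expected time assuming only that the entries are randomly ordered. For arbitrary real inputs, Alman and Vassilevska Williams [1] recently gave a Las Vegas algorithm with $O(n^{2.998})$ expected time.

## 2 Random Inputs and Min-Sum Matrix Product

We assume $n \geq 2$, use natural logarithms, and charge unit time for operations on real numbers. As in [3], we normalize a uniform distribution to the interval $[0,1]$. Section 3.1 shows that this loses no generality.

We use two standard facts. A binary heap with $h$ items, together with an array recording their positions, supports insert, remove-min and decrease-key in $O(\log h)$ time [2]. Also, if $X$ and $Y$ are independent and uniform on $[0,1]$, then

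$$P(X + Y < z) = z^2/2 \qquad \text{for } 0 \leq z \leq 1, \tag{2}$$

since this is the area of a right triangle with legs of length $z$.

## 3 The Algorithm

Algorithm 1 is the algorithm of [3], with its two symmetric cases written as one. We write $c_{ik}$ for its current estimate and reserve $C_{ik}$ for the true value. The estimates never increase, and $c_{ik} \geq C_{ik}$ at all times.

**Algorithm 1** (Felzenszwalb and McAuley)

```
1: c_ik := ∞ for all i, k
2: S := ∅; put all entries of A, B and c in a queue Q, keyed by value
3: while Q contains an entry of c do
4:     move an item x with smallest key from Q to S
5:     for each pair (A_ij, B_jk) that includes x and lies in S do
6:         if A_ij + B_jk < c_ik then
7:             c_ik := A_ij + B_jk
8:             decrease-key(Q, c_ik)
```

Suppose the input is non-negative. At the start of an iteration that removes an item with key $z$, we have for all $p$ and $q$ that

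$$c_{pq} \geq z \quad \text{implies} \quad C_{pq} \geq z. \tag{3}$$

Indeed, if $C_{pq} < z$ then both terms of a sum attaining $C_{pq}$ are less than $z$. They have already left $Q$ and been added, so $c_{pq} = C_{pq} < z$.

**Theorem 1** *For non-negative $A$ and $B$, Algorithm 1 ends with $c = A \otimes B$.*

*Proof:* When $c_{ik}$ is removed, (3) with $z = c_{ik}$ gives $C_{ik} \geq c_{ik}$. So $c_{ik} = C_{ik}$, and it never changes again. □

**Theorem 2** *Let the entries of $A$ and $B$ be independent and uniform on $[0,1]$. Then Algorithm 1, implemented with a binary heap, runs in $O(n^2 \log n)$ expected time.*

*Proof:* For each $j$ we keep a list of the removed entries in column $j$ of $A$, and another for row $j$ of $B$. Line 5 then takes constant time per pair, and a counter handles line 3. With $N$ additions and $D$ decrease-key operations, the running time is $O(N + (n^2 + D)\log n)$.

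Fix $i,j,k$ and let $z = \max(A_{ij}, B_{jk})$. The pair $(A_{ij}, B_{jk})$ can be added only in the iteration that removes the later of its two entries, whose key is $z$. We apply (3) at the start of that iteration.

- If the pair is added, then $Q$ still contains some $c_{pq}$, and $c_{pq} \geq z$ because $z$ is the smallest key. So one of the $n^2$ entries of $C$ is at least $z$.
- If the pair causes a decrease-key, then $c_{ik} > A_{ij} + B_{jk} \geq z$. So the single entry $C_{ik}$ is at least $z$.

Lemma 1 below, with $m = n^2$ and $m = 1$, bounds the probabilities of these two events. Summing over the $n^3$ pairs gives

$$E[N] \leq \frac{2n^3(1 + 2\log n)}{n-1} = O(n^2 \log n), \qquad E[D] \leq \frac{2n^3}{n-1} = O(n^2).$$

The time bound follows. □

**Lemma 1** *Let the entries of $A$ and $B$ be independent and uniform on $[0,1]$. Fix $i,j,k$ and $m \geq 1$ positions in $C$. The probability that one of these $m$ entries is at least $z = \max(A_{ij}, B_{jk})$ is at most $2(1 + \log m)/(n-1)$.*

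*Proof:* The variable $u = z^2$ is uniform on $[0,1]$, since $P(z \leq \sqrt{t}\,) = t$ for $0 \le t \le 1$.

Condition on $A_{ij}$ and $B_{jk}$. The event $C_{pq} \geq z$ requires $A_{pl} + B_{lq} \geq z$ for every $l \neq j$. These $n-1$ sums use distinct entries, none of which is $A_{ij}$ or $B_{jk}$. By (2), the event has conditional probability at most $(1 - u/2)^{n-1} \leq e^{-(n-1)u/2}$.

Adding over the $m$ positions and averaging over $u$, the probability we want is at most

$$\int_0^1 \min\left(1,\, m e^{-(n-1)u/2}\right) du \;\leq\; \frac{2}{n-1}\int_0^\infty \min(1,\, m e^{-s})\, ds \;=\; \frac{2(\log m + 1)}{n-1}. \qquad \square$$

### 3.1 Other Intervals

Multiplying the input by a positive constant does not change the steps of Algorithm 1. So Theorem 2 holds for entries uniform on $[0,b]$. For an interval $[a,b]$ we subtract $a$ from every input entry and add $2a$ to every output entry, in $O(n^2)$ time. Some such shift is necessary, here and in [3]: on $[1,2]$ the unshifted algorithm adds all $n^3$ pairs with probability one.

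If $a$ is unknown we can subtract the smallest input entry instead. This lowers each $z$ by a further $\mu \geq 0$ and each $C_{pq}$ by $2\mu$, while keeping the input non-negative. The events $C_{pq} \geq z$ can only shrink, so the same bounds hold.

### 3.2 Two-Pass Method

Algorithm 1 keeps adding pairs for all output entries until the last one is finished. This is why its analysis must consider $n^2$ entries together. Algorithm 2 stops at a fixed value and repairs the unfinished entries separately, so we can analyze one entry at a time.

**Algorithm 2**

```
1: c_ik := ∞ for all i, k;  t := sqrt(2 log(n) / n)
2: for each j do
3:     list the i with A_ij ≤ t and the k with B_jk ≤ t
4:     for each listed i and k do c_ik := min(c_ik, A_ij + B_jk)
5: for each (i, k) with c_ik > t do compute c_ik directly from (1)
```

**Theorem 3** *For non-negative $A$ and $B$, Algorithm 2 ends with $c = A \otimes B$. If the entries are independent and uniform on $[0,1]$, it runs in $O(n^2 \log n)$ expected time.*

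*Proof:* Line 4 forms every sum that is at most $t$. So it finds the entries with $C_{ik} \leq t$, and line 5 computes exactly the others. Apart from $O(n^2)$ overhead, the running time is proportional to the number of additions.

Note that $t \leq 1$. Each of the $n^3$ pairs is added in line 4 with probability $t^2$. By (2), each of the $n^2$ output entries is recomputed in line 5 with probability $(1 - t^2/2)^n \leq e^{-nt^2/2} = 1/n$, at a cost of $n$ additions. The expected number of additions is therefore at most

$$n^3 t^2 + n^2 \cdot \frac{1}{n} \cdot n = 2n^2 \log n + n^2. \qquad \square$$

## 4 Conclusion

For independent uniform entries, the $O(n^2 \log n)$ expected time bound of [3] follows from one observation about the queue and one integral. The same argument shows that $O(n^2)$ priority updates are expected, so the Fibonacci heap can be replaced by a binary heap. Our results keep the distributional assumption of [3]. We have not measured performance on the structured matrices that arise in inference, and our analysis does not cover them.

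## References

[1] J. Alman and V. Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783, 2026.

[2] T. H. Cormen, C. E. Leiserson, R. L. Rivest, and C. Stein. *Introduction to Algorithms*, 3rd edition, Chapter 6. MIT Press, 2009.

[3] P. F. Felzenszwalb and J. J. McAuley. Fast inference with min-sum matrix product. Manuscript of August 30, 2010, to which our descriptions and numbering refer. Journal version in *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 33(12), 2011.

[4] M. L. Fredman and R. E. Tarjan. Fibonacci heaps and their uses in improved network optimization algorithms. *Journal of the ACM*, 34(3):596–615, 1987.

[5] A. M. Frieze and G. R. Grimmett. The shortest-path problem for graphs with random arc-lengths. *Discrete Applied Mathematics*, 10(1):57–77, 1985.

[6] A. V. Goldberg and R. E. Tarjan. Expected performance of Dijkstra's shortest path algorithm. Technical Report TR-530-96, Princeton University, 1996.

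[7] R. Hassin and E. Zemel. On shortest paths in graphs with random weights. *Mathematics of Operations Research*, 10(4):557–564, 1985.

[8] D. E. Knuth. A generalization of Dijkstra's algorithm. *Information Processing Letters*, 6(1):1–5, 1977.

[9] J. J. McAuley and T. S. Caetano. Faster algorithms for max-product message-passing. *Journal of Machine Learning Research*, 12:1349–1388, 2011.

[10] K. Noshita. A theorem on the expected complexity of Dijkstra's shortest path algorithm. *Journal of Algorithms*, 6(3):400–408, 1985.

[11] Y. Peres, D. Sotnikov, B. Sudakov, and U. Zwick. All-pairs shortest paths in $O(n^2)$ time with high probability. arXiv:1105.3770, 2011.

[12] T. Takaoka and A. Moffat. An $O(n^2 \log n \log\log n)$ expected time algorithm for the all shortest distance problem. In *Mathematical Foundations of Computer Science*, LNCS 88, 1980.
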